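# Chimera states in populations of quadratic integrate-and-fire neurons with chemical coupling alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that two populations of $n$ identical quadratic integrate-and-fire (QIF) neurons, coupled only by instantaneous chemical synapses, have chimera states that attract open sets of initial conditions. The result holds for all sufficiently weak coupling of either sign, in two cases: every $n\ge5$ when the ratio $\kappa$ of cross- to self-coupling is small and nonzero, and every ratio $0<|\kappa|<1$ when $n$ is large. The corresponding Kuramoto model preserves volume and has no such states. Their stability is decided at second order in the coupling by an explicit functional, which changes sign when the firing pattern of the incoherent population is replaced by its mirror image.

> Weakly coupled QIF neurons are described by a Kuramoto model whose phase lag is set by the balance of chemical and electrical synapses. Without electrical synapses this model is conservative, and it has been concluded that chimera states need both kinds of synapse. We ask whether the spiking network obeys this restriction, and show that it does not. A population whose firing pattern differs from its own time reverse can synchronize a second, identical population while remaining incoherent itself.

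## I. Introduction

In a chimera state, identical oscillators split into a synchronized group and an incoherent one [1]. The simplest setting consists of two populations [2]. Clusella, Pietras and Montbrió [3] reduced weakly coupled QIF networks to the Kuramoto model (KM) and used the reduction to find such states. From the phase diagram of the KM they concluded that chimeras require both electrical and chemical coupling, and that chemical coupling must be stronger within populations than between them.

The need for electrical coupling seems well founded. Without it the KM has pure cosine coupling and is divergence-free [4], so the initial conditions from which a population synchronizes have measure zero. This agrees with the view that instantaneous synapses do not synchronize Class 1 neurons [3,5]. The closest constructions of chimeras by pulse coupling use other ingredients: leaky neurons with pulses of finite duration [6], phase resetting curves of other shapes [7], or heterogeneous QIF neurons with pulses of finite width [8].

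However, a conservative approximation cannot decide stability. Here we carry the reduction of Ref. [3] to second order, with error bounds, and prove that electrical synapses are unnecessary even at arbitrarily weak coupling. The result concerns the exact finite network for all positive times. To our knowledge, attracting chimeras have not been reported for this network.

We use the constants of motion of Watanabe and Strogatz [9], whose influence on chimeras was shown by Pikovsky and Rosenblum [10], and a phase-space density studied by Taga and Nakao [11]. Two general ideas are also known. Second-order phase reduction can remove degeneracies of the KM [12], and reversible systems can have attractors paired with repellers [13].

Section II presents the model and the main theorem. Section III derives the second-order phase model. Section IV turns it into a stability criterion, and Sec. V constructs chimeras that satisfy the criterion. Section VI discusses the results.

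## II. Two populations of QIF neurons with chemical synapses

We take the two-population network of Ref. [3] with no electrical coupling, common current $\bar\eta>0$, and self- and cross-coupling strengths $J_s$ and $J_c$. Measuring voltage in units of $\sqrt{\bar\eta}$ and time in units of $\tau/\sqrt{\bar\eta}$, where $\tau$ is the membrane time constant, gives

$$\dot V_j=V_j^2+1+\epsilon\sum_{k=1}^{2n}w_{jk}\sum_p\delta\big(t-t_k^{(p)}\big).\tag{1}$$

Neuron $k$ fires at the times $t_k^{(p)}$ when $V_k$ reaches $+\infty$, and is then reset to $-\infty$. A pulse has no effect on a neuron that is firing. Population 1 consists of neurons $1,\dots,n$. The weights are $w_{jk}=1/n$ within a population and $w_{jk}=\kappa/n$ between populations, with

$$\epsilon=J_s/\sqrt{\bar\eta},\qquad \kappa=J_c/J_s .$$

Define phases by $V_j=\cot(x_j/2-t)$, and write $x_{jk}=x_j-x_k$. The phases are constant between spikes, and neuron $k$ fires when $2t=x_k \pmod{2\pi}$. Let $R_1=|n^{-1}\sum_{j\le n}e^{ix_j}|$, and let $d(t)$ be the largest value of $|\sin(x_{ij}/2)|$ within population 2.

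**Theorem 1.** *There are thresholds $\kappa_0(n)>0$ and $n_0(\kappa)$ with the following property. Assume that either*

*(a) $n\ge5$ and $0<|\kappa|<\kappa_0(n)$, or*

*(b) $0<|\kappa|<1$ and $n\ge n_0(\kappa)$.*

*Then there are constants $\epsilon_0,\lambda,\rho,T>0$, depending on $n$ and $\kappa$, such that for $0<|\epsilon|<\epsilon_0$ a nonempty open set of initial states of the $2n$ neurons satisfies:*

1. *Population 2 synchronizes exponentially, with $t^{-1}\log d(t)$ asymptotically equal to $-\lambda\epsilon^2+o(\epsilon^2)$.*
2. *Any two phases of population 1 remain at least $\rho$ apart for all $t\ge0$.*
3. *The long-time firing rates of the populations differ by $\epsilon/(\pi T)+o(\epsilon)$.*

*In case (b), $n_0$ can be chosen so that $R_1$ stays within any prescribed distance of $|\kappa|$, and $\lambda$ is bounded below independently of $n$.*

Items 1 and 3 apply to both the upper and the lower limit as $t\to\infty$. Throughout we assume $n\ge3$ and $|\kappa|<1$. Constants in error terms may depend on $n$ and on the orbit considered.

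## III. Derivation of the second-order phase model

### A. Exact effect of a spike

A spike of neuron $k$ adds $\epsilon w_{jk}$ to $\cot(x_{jk}/2)$. This is the time-$\epsilon$ map of the vector field $X_k$ defined, as a derivation, by

$$X_kx_j=-w_{jk}(1-\cos x_{jk}).\tag{2}$$

For $i,j$ in the same population,

$$X_k\log|\sin(x_{ij}/2)|=-\tfrac12w_{jk}(\sin x_{ik}+\sin x_{jk}).\tag{3}$$

Hence the cross-ratios of the points $e^{ix_j}$ within a population are exactly conserved [9]. We write $c$ for the $n-3$ independent cross-ratios of population 1.

Let $h$ be the mean of $\log|\sin(x_{ij}/2)|$ over all pairs in population 1. Let $\ell$ be the same logarithm for one pair in population 2, and put $L=h+\ell$. The right side of Eq. (3) is smooth on the whole torus. We can therefore treat $\ell$, or $L$, as an extra coordinate. This makes sense even on the invariant manifold $\mathcal M$ where population 2 has a single phase $x_0$, and there $\ell$ records the growth of transverse perturbations. On $\mathcal M$,

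$$X_kL=\frac1n\sum_jw_{kj}\sin x_{kj}.\tag{4}$$

The field $S=\sum_kX_k$ is the KM of Ref. [3]. Since $w$ is symmetric, $SL=0$ on $\mathcal M$.

### B. Averaging to second order

Let $B$ be the odd, $2\pi$-periodic function with $B(x)=\frac12-\frac{x}{2\pi}$ for $0<x<2\pi$. Define

$$Y=\sum_{k,l}B(x_{lk})X_kX_l-\frac1{2\pi}\sum_k(Sx_k)X_k.\tag{5}$$

The first sum equals $\frac12\sum B(x_{lk})[X_k,X_l]$, so $Y$ is a vector field, tangent to $\mathcal M$ and conserving $c$. By Eqs. (2) and (3), $X_kX_lx_j$ and $X_kX_lL$ are symmetric in $k,l$ when $x_k=x_l$. Each bracket thus vanishes where its coefficient jumps, and $Y$ is Lipschitz.

In the slow time $s=|\epsilon|t/\pi$, the second-order phase model is the flow of

$$\operatorname{sgn}(\epsilon)\,S+|\epsilon|\,Y.\tag{6}$$

To compare it with the network, we remove the first-order jumps from each coordinate $f\in\{x_j,L\}$ by setting

$$\tilde f=f-\epsilon\sum_kB(2t-x_k)X_kf .$$

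**Lemma 1.** *Consider a bounded interval of slow time. Suppose that the phases of population 1 stay a fixed distance apart, and that those of population 2 are distinct with $d\le\epsilon^2$. Then $(\tilde x,\tilde L)$ stays within $O(\epsilon^2)$ of the solution of (6) that starts at the projection of its initial value onto $\mathcal M$.*

*Proof.* Between spikes, $d\tilde f/dt=(\epsilon/\pi)Sf(x)$. When neuron $l$ fires, $f$ jumps by $\epsilon X_lf+\frac12\epsilon^2X_l^2f+O(\epsilon^3)$. The term $k=l$ of $\tilde f$ cancels this up to $O(\epsilon^3)$, because $B$ passes from $-\frac12$ to $\frac12$. The spike carries no other phase across $x_l$. The jump of $\tilde f$ is therefore

$$-\epsilon^2\sum_{k\ne l}\Big[B(x_{lk})X_lX_kf+\frac{(X_lx_k)(X_kf)}{2\pi}\Big]+O(\epsilon^3).\tag{7}$$

If several neurons fire together, the jump is still $O(\epsilon^2)$.

Cut time at the spikes of neuron 1. The resulting windows have length $\pi+O(\epsilon)$ and contain $O(1)$ spikes. Call a window regular if no neuron of population 1 meets or passes one of population 2.

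In a regular window every neuron fires once, and each $B(x_{lk})$ varies by $O(\epsilon)$. The jumps (7) then add up to $\epsilon^2Yf+O(\epsilon^3)$. Moreover,

$$Sf(x)=Sf(\tilde x)+\epsilon\sum_kB(2t-x_k)X_kSf+O(\epsilon^2),$$

and the integral of $B(2t-x_k)$ over the window is $O(\epsilon)$. So the corrected variables satisfy the integral form of (6) with error $O(\epsilon^3)$ per regular window. Any other window, or part of a window, contributes $O(\epsilon^2)$.

On $\mathcal M$, at a point with $x_j=x_0$ and $j\le n$,

$$S(x_j-x_0)=-(1-\kappa)\Big(1-\frac1n\sum_{k\le n}\cos x_{k0}\Big).\tag{8}$$

This is negative and bounded away from zero. Near a meeting, the corrected phase difference therefore moves in a fixed direction by at least a constant times $|\epsilon|$ per window. Hence only $O(1)$ of the $O(1/|\epsilon|)$ windows are irregular. The total error is $O(\epsilon^2)$, and Gronwall's inequality completes the proof. ∎

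## IV. Analysis of the second-order phase model

On $\mathcal M$, let $\theta_j=x_j-x_0$ for $j\le n$, and put $z=n^{-1}\sum_{j\le n}e^{i\theta_j}$. The KM reads

$$\frac{d\theta_j}{ds}=-1-\kappa\operatorname{Re}z+\operatorname{Re}\big[(z+\kappa)e^{-i\theta_j}\big].\tag{9}$$

Off $\mathcal M$, we take $x_0$ to be the phase of a fixed neuron of population 2. An attracting chimera needs contraction both toward $\mathcal M$ and within it. We show that one number controls both.

### A. Contraction toward synchrony

With the lags $\theta_j$ taken in $(0,2\pi)$, define

$$Q=-\frac1{n^2}\sum_{k,l\le n}\operatorname{sgn}(\theta_l-\theta_k)\cos\theta_l .\tag{10}$$

This is proportional to the covariance between the cosine of a neuron's lag and its rank in the firing order.

**Lemma 2.** *On $\mathcal M$, wherever the $\theta_j$ are distinct and nonzero,*

$$YL=\tfrac12\kappa(1-\kappa)Q+SF,\qquad F=\frac1{2n}\sum_{k,l}w_{lk}B(x_{lk})\sin x_{lk}.$$

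*Proof.* Equations (2) and (4) give

$$nX_kX_lL=\sum_jw_{lj}\cos x_{lj}\,\big[w_{jk}-w_{lk}-w_{jk}\cos x_{jk}+w_{lk}\cos x_{lk}\big].$$

Multiply by $B(x_{lk})$ and sum over $k,l$. The third term drops out because $B$ is odd. In the fourth, use $\sum_jw_{lj}\cos x_{lj}=1+\kappa+Sx_l$. The constant $1+\kappa$ drops out for the same reason. What remains combines with the last term of Eq. (5) into

$$\sum_{k,l}w_{lk}\Big[B(x_{lk})\cos x_{lk}-\frac{\sin x_{lk}}{2\pi}\Big]Sx_l=nSF .$$

The difference $w_{jk}-w_{lk}$ vanishes unless $j$ and $l$ belong to different populations. It then equals $(1-\kappa)/n$ if $k$ is in the population of $j$, and $-(1-\kappa)/n$ otherwise. Its contribution is

$$\frac{\kappa(1-\kappa)}n\sum_{k,l\le n}\cos\theta_l\,\big[B(\theta_l)-B(\theta_k)-B(\theta_l-\theta_k)\big].$$

The bracket equals $-\frac12\operatorname{sgn}(\theta_l-\theta_k)$. ∎

### B. An invariant volume

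**Lemma 3.** *On $\mathcal M$, extended by $\ell$, the flow of (6) preserves*

$$\omega=\frac{e^{-\ell}\,d\ell\,dx_0\,dx_1\cdots dx_n}{P},\qquad P=\prod_{j=1}^n\Big|\sin\frac{x_{j+1}-x_j}2\Big|,$$

*where the product runs cyclically over population 1.*

The factor $1/P$ is the density of Ref. [11].

*Proof.* By Eqs. (2) and (3), the Euclidean divergence of $X_k$ is $X_k(\ell+\log P)$. Thus the $X_k$, their brackets and $S$ have zero divergence with respect to $\omega$. Using $B'=-1/2\pi$, we obtain almost everywhere

$$\operatorname{div}_\omega Y=-\frac1{4\pi}\sum_{k,l}[X_k,X_l]x_{lk}-\frac1{2\pi}\sum_kX_kSx_k .$$

Since $X_kx_k=0$, we have $[X_k,X_l]x_{lk}=-X_lX_kx_l-X_kX_lx_k$, and the two sums cancel. This suffices because $Y$ is Lipschitz. ∎

### C. Stability criterion for the spiking network

Call a $T$-periodic orbit $\Gamma$ of Eq. (9) an *elliptic chimera* if:

- its phases are distinct, and each decreases by $2\pi$ per period;
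- the two multipliers of its return map at fixed $c$ are nonreal and are not cube roots of unity.

For such an orbit, define

$$\Lambda(\Gamma)=\tfrac12\kappa(1-\kappa)\int_0^TQ\,ds .\tag{11}$$

The mirror image $\theta(s)\mapsto-\theta(-s)$ of an elliptic chimera is again one. Reflection reverses the firing order and preserves the cosines, so it changes the sign of $\Lambda$.

**Theorem 2.** *Let $\Gamma$ be an elliptic chimera with $\Lambda<0$, and let $\mathcal U$ be a neighborhood of $\Gamma$. For every sufficiently small $\epsilon\ne0$, Eq. (1) has a nonempty open set of initial states for which $\theta(t)\in\mathcal U$ for all $t\ge0$, and items 1–3 of Theorem 1 hold with $\lambda=-\Lambda/(\pi T)$.*

*Proof.* Choose a point of $\Gamma$ where no $\theta_j$ vanishes and $d\theta_1/ds\neq0$. Take the section $\theta_1=\text{const}$ through it, with coordinates $y=(\theta_2,\theta_3)$ and $c$.

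Near $\Gamma$, the field (6) is smooth up to each side of the surfaces $\theta_j=0$. By Eq. (8), these are crossed transversally, and they are crossed one at a time. For each sign of $\epsilon$, the return map $y\mapsto\Pi(y;c,\epsilon)$ is therefore smooth in all its arguments. It has a fixed point that depends smoothly on $(c,\epsilon)$. We take $c$ within $|\epsilon|$ of its value on $\Gamma$.

By Lemma 2 and $SL=0$, one turn around the closed orbit of (6) changes $L$ by

$$\Delta=|\epsilon|\Lambda+O(\epsilon^2).$$

Since $h$ returns to its initial value, $\ell$ also changes by $\Delta$. The return map in the variables $(y,c,x_0,\ell)$ fixes $c$ and translates $x_0$ and $\ell$ by functions of $(y,c)$. By Lemma 3 it preserves the flux of $\omega$. Consequently $\det D_y\Pi=e^\Delta$ at the fixed point.

The multipliers are still a nonreal conjugate pair $\nu,\bar\nu$. Hence $|\nu|=e^{\Delta/2}\le1-k|\epsilon|$ for some $k>0$. Since $\nu$ and $\nu^3$ stay away from 1, the usual quadratic change of variables gives a complex coordinate $\zeta$, centered at the fixed point, in which

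$$\Pi(\zeta)=\nu\zeta+O(|\zeta|^3)$$

uniformly in $c$ and $\epsilon$.

Now consider initial states of the network with $c$ as above and no neuron firing. Require that $\tilde\theta$ be within $\epsilon^2$ of the section, that its coordinate satisfy $|\zeta_0|<|\epsilon|^{3/4}$, and that population 2 have distinct phases with $d<|\epsilon|^3$. These conditions are open. They can be met by sliding along $\Gamma$ and slightly splitting population 2.

Apply Lemma 1 until the comparison solution meets the section after one turn, and then restart it from the corrected state of the network. The true cross-ratios are constant. Those of $\tilde x$ differ from them by $O(\epsilon^2)$ at all times, because $X_kc=0$. No error therefore accumulates in $c$. As long as $d\le\epsilon^2$ and $|\zeta_p|<|\epsilon|^{3/4}$, the trajectory stays close to $\Gamma$, and the values after successive turns satisfy

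$$\begin{aligned}|\zeta_{p+1}|&\le(1-k|\epsilon|)|\zeta_p|+O(|\zeta_p|^3+\epsilon^2),\\ \tilde L_{p+1}-\tilde L_p&=|\epsilon|\Lambda+O(|\epsilon|^{7/4}).\end{aligned}$$

The first line keeps $|\zeta_{p+1}|<|\epsilon|^{3/4}$, since $|\epsilon|^{9/4}+\epsilon^2=o(|\epsilon|^{7/4})$. The second holds for every pair in population 2. Also, $\tilde L-\ell$ is bounded near $\Gamma$, and $\ell$ varies by $O(1)$ within a turn. During turn $p$ we therefore have

$$d\le K|\epsilon|^3e^{p|\epsilon|\Lambda/2}<\epsilon^2,$$

with $K$ independent of $p$ and $\epsilon$. This closes the induction and proves item 2.

Each turn lasts $\pi T(1+o(1))/|\epsilon|$, which gives item 1. In a turn, each $\theta_j$ changes by $-2\pi\operatorname{sgn}\epsilon$. Each neuron of population 1 thus gains or loses one spike relative to population 2, which gives item 3. ∎

## V. Chimera states in populations of QIF neurons

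By Theorem 2 and the mirror symmetry, it remains to find elliptic chimeras with $\Lambda\ne0$.

### A. Reduced equations

A system $\theta_j'=\Omega+\operatorname{Re}(He^{-i\theta_j})$ is solved by the Watanabe–Strogatz substitution [9]

$$e^{i\theta_j}=\frac{a+e^{i(\chi+\xi_j)}}{1+\bar ae^{i(\chi+\xi_j)}}=a+(1-|a|^2)\sum_{k\ge1}(-\bar a)^{k-1}e^{ik(\chi+\xi_j)}.\tag{12}$$

Here $|a|<1$, the labels $\xi_j$ are constant, and

$$a'=i\Omega a+\tfrac i2(H+\bar Ha^2),\qquad \chi'=\Omega+\operatorname{Re}(H\bar a).$$

Let $\mu$ be the distribution of the labels, with moments $\mu_k=\int e^{ik\xi}d\mu$. Then

$$z=a+(1-|a|^2)E,\qquad E=\sum_{k\ge1}\mu_k(-\bar a)^{k-1}e^{ik\chi}.$$

For Eq. (9), $\Omega=-1-\kappa\operatorname{Re}z$ and $H=z+\kappa$. With $u=a-\kappa$, substitution yields

$$\frac{d\chi}{ds}=-(1-|a|^2)\big[1-\operatorname{Re}(E\bar u)\big],\tag{13}$$

$$\frac{du}{d\chi}=\frac i2\,\frac{u-(1-\kappa a)E-au\bar E}{1-\operatorname{Re}(E\bar u)}.\tag{14}$$

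For distinct labels, a small $2\pi$-periodic solution of Eq. (14) gives a periodic orbit of Eq. (9) on which each phase decreases by $2\pi$. Their multipliers agree up to inversion.

### B. Populations of five or more neurons

Choose distinct labels with $\mu_1=0$ and with $\mu_2=m$ real, $0<m<\sqrt5/3$. Equation (14) becomes

$$\frac{da}{d\chi}=\frac i2\big(a-\kappa+me^{2i\chi}\bar a\big)+O(|a|^2+\kappa^2).\tag{15}$$

For $\kappa=0$ it has the solution $a=0$. Setting $a=e^{i\chi}W$ in the linearization gives $W''=-\frac14(1-m^2)W$, so the multipliers are

$$\exp\big(\pm i\pi\sqrt{1-m^2}\big).\tag{16}$$

They are nonreal and are not cube roots of unity. For small $\kappa$, the implicit function theorem therefore gives an elliptic chimera, with

$$a=\kappa\,\frac{3+me^{2i\chi}}{3+m^2}+O(\kappa^2),\qquad \frac{d\chi}{ds}=-1+O(\kappa^2).$$

**Lemma 4.** *On this orbit,*

$$\Lambda=\frac{2\pi C}{3+m^2}\,\kappa^2+O(\kappa^3),\qquad C=\frac m{n^2}\sum_{k,l}B(\xi_l-\xi_k)\cos2\xi_l.\tag{17}$$

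*Proof.* Put $\psi_l=\chi+\xi_l$, taken in $[0,2\pi)$, and $b=\kappa m/(3+m^2)$. Equation (12) gives

$$\cos\theta_l=\operatorname{Re}a+\Big[\cos\psi_l-\frac{3\kappa\cos2\psi_l}{3+m^2}\Big]-b\cos2\xi_l+O(\kappa^2).\tag{18}$$

It also shows that $\theta_l$ crosses zero at $\psi_l=2b\sin2\xi_l+O(\kappa^2)$, modulo $2\pi$.

The $\theta_l$ and the $\psi_l$ are ordered differently only on the short intervals between these crossings and $\psi_l=0$. There, moving neuron $l$ from last to first changes $Q$ by

$$\frac2{n^2}\sum_k(1-\cos\psi_k)+O(\kappa)=\frac2n+O(\kappa).$$

The signed lengths of the intervals add up to $O(\kappa^2)$, because $\sum_l\sin2\xi_l=0$. We may thus use the ordering of the $\psi_l$ in $\int Q\,d\chi$, with error $O(\kappa^2)$.

The first term of Eq. (18) is independent of $l$ and cancels in Eq. (10). The bracket is an even function of $\psi_l$. Its contribution from each unordered pair $\{k,l\}$ is odd under $\chi\mapsto-\xi_k-\xi_l-\chi$, and integrates to zero. Finally, the mean of $\operatorname{sgn}(\psi_l-\psi_k)$ over $\chi$ is $2B(\xi_l-\xi_k)$. Hence $\int_0^TQ\,ds=4\pi\kappa C/(3+m^2)+O(\kappa^2)$. ∎

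*Proof of Theorem 1(a).* Take the labels $0$ and $\pi$, together with the regular polygon

$$\xi_j=\alpha+\frac{2\pi j}{n-2},\qquad j=1,\dots,n-2 .$$

Since $n-2\ge3$, we have $\mu_1=0$ and $m=2/n<\sqrt5/3$. In Eq. (17), the terms within the polygon cancel, and those within the pair vanish. The identity $B(x)+B(x-\pi)=B(2x)$ reduces the cross terms to

$$C(\alpha)=-\frac2{n^3}\sum_{j=1}^{n-2}B(2\xi_j)(1-\cos2\xi_j).$$

Near $x=0$ we have $B(x)(1-\cos x)=\frac14x|x|+O(x^3)$. The terms with $2\xi_j=0 \pmod{2\pi}$ at $\alpha=0$ therefore give jumps of the same sign in $C''$, while the other terms are smooth. So $C(\alpha)\ne0$ for some small $\alpha\neq0$, for which the labels are distinct. For small $\kappa\neq0$, Theorem 2 applies to the resulting orbit or to its mirror image. ∎

For example, $n=5$ and $\alpha=-\pi/12$ give the labels $0^\circ,105^\circ,180^\circ,225^\circ,345^\circ$, with $C=-(2\sqrt3-3)/750<0$.

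### C. Arbitrary coupling ratios

*Proof of Theorem 1(b).* Fix $0<|\kappa|<1$, and put $\beta=1-\kappa^2$. Equation (14) makes sense for any probability measure $\mu$.

For uniform $\mu$ we have $E=0$, and the equation is $du/d\chi=iu/2$. Its solution $u=0$ is the neutral chimera with Lorentzian voltages and $R_1=|\kappa|$. Both multipliers equal $-1$. By the implicit function theorem, every $\mu$ weakly close to uniform has a unique small periodic solution. This solution depends continuously on $\mu$, and analytically on the labels when $\mu$ is an empirical measure.

*Step 1: making the multipliers nonreal.* Let $d\mu^\delta=(1+2\delta\cos2\xi)\,d\xi/2\pi$ and $q=\delta e^{2i\chi}$, so that $E=-q\bar a$. Up to terms of total degree four in $(\delta,u)$, Eq. (14) is

$$\begin{aligned}\frac2i\frac{du}{d\chi}={}&u+\kappa\beta q+\kappa^2(\bar q-q)u+\beta q\bar u\\&+\frac{3\kappa}2\big(\bar qu^2-q|u|^2\big)-\frac{\kappa^2\beta}2\big(\delta^2u+q^2\bar u\big).\end{aligned}$$

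The periodic solution is $u=\kappa\beta q/3+O(\delta^2)$. In its variational equation the terms in $\delta^2U$ cancel, leaving

$$\frac{dU}{d\chi}=\kappa^2\delta\sin(2\chi)\,U+\frac i2\big[U+\beta(q-\kappa^2q^2)\bar U\big]+O(\delta^3|U|).$$

A real periodic factor removes the first term. The substitution $U=U_1-\frac16\kappa^2\beta q^2\bar U_1$ removes the term in $q^2$. Up to $O(\delta^3)$, what remains is the homogeneous linear part of Eq. (15) with $m=\beta\delta$.

The monodromy matrix of that equation has a uniformly well-conditioned eigenbasis as $\delta\to0$. By Eq. (16), the multipliers are therefore

$$-1\pm\tfrac{i\pi}2\beta^2\delta^2+O(\delta^3).$$

For small $\delta\ne0$ they are nonreal and are not cube roots of unity.

*Step 2: distinguishing the neurons.* Let $\gamma(\xi)=\int_0^T\cos\theta\,ds$ for a neuron with label $\xi$. We use Eqs. (12) and (13), noting that $E\bar u=O(\delta^2)$. At first order in $\delta$, only the term $k=2$ of the series survives integration, and

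$$\gamma(\xi)=\text{const}-\tfrac{2\pi}3\kappa\beta\delta\cos2\xi+O(\delta^2).$$

Fix a small $\delta\neq0$ for which Step 1 applies and $\gamma$ is not constant. Choose $\xi_*$ with $\gamma'(\xi_*)\ne0$.

*Step 3: showing that $\Lambda$ does not vanish identically.* Approximate $\mu^\delta$ by finitely many labels, all distinct except that $\xi_1=\xi_2=\xi_*$. If the approximation is close enough, the multiplier condition and $\gamma'(\xi_*)\ne0$ hold for all label vectors in a small ball around this one.

By Eq. (8), neuron $j$ crosses $\theta_j=0$ once per period, at a time $s_j$ that is analytic in the labels. The pair $\{k,l\}$ contributes to $n^2\int_0^TQ\,ds$ the amount

$$I_{kl}=\int_0^T\operatorname{sgn}(\theta_l-\theta_k)(\cos\theta_k-\cos\theta_l)\,ds .$$

The sign is positive from $s_l$ until the next crossing of neuron $k$, and negative for the rest of the period. So $I_{kl}$ is analytic on the ball for every pair except $\{1,2\}$. For that pair,

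$$I_{12}=2\int_{s_2}^{s_1}(\cos\theta_1-\cos\theta_2)\,ds-\operatorname{sgn}(\xi_1-\xi_2)\big[\gamma(\xi_1)-\gamma(\xi_2)\big].$$

The first term is analytic. The second has a corner along $\xi_1=\xi_2$, because $\gamma'\ne0$ there. Hence $\Lambda$ is not identically zero on the ball, and by continuity it is nonzero for some distinct labels. Reflecting these if necessary, we obtain a measure $\mu^*$ whose orbit is elliptic with $\Lambda<0$.

*Step 4: passing to all large $n$.* The pair integral $I$ is jointly continuous in its two labels and in $\mu$, and it vanishes when the labels coincide. Thus $\int_0^TQ\,ds=\frac12\iint I\,d\mu\,d\mu$ is weakly continuous in $\mu$, as are $T$ and the multipliers.

For every large $n$, choose $n$ distinct labels approximating $\mu^*$. Their orbit is an elliptic chimera, and $-\Lambda/(\pi T)$ is bounded below by a positive constant independent of $n$. Theorem 2 applies. Finally, $\mu^*$ can be taken arbitrarily close to uniform, which makes $z$ arbitrarily close to $\kappa$. ∎

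## VI. Conclusions

Instantaneous chemical synapses suffice for attracting chimera states in identical QIF neurons. In large, weakly coupled populations this holds for every ratio with $0<|J_c|<|J_s|$. The requirement of electrical coupling found in Ref. [3] is thus a property of the first-order phase model that the spiking network does not share.

In the original units, the transverse exponent of these chimeras is, to leading order,

$$\frac{J_c(J_s-J_c)}{2\pi\tau\sqrt{\bar\eta}}\;\frac1T\int_0^TQ\,ds .$$

This expression is unchanged when both couplings change sign, so the same firing patterns attract under weak excitation and weak inhibition. It vanishes for every pattern that is its own mirror image. This includes the steady Lorentzian chimera, whose constants of motion are uniformly distributed, as are those used in Ref. [3].

As usual for identical units of this type, the states form continuous families and are neutral to changes of the conserved cross-ratios. The attraction can be slow: in the five-neuron example, $\lambda\approx6\times10^{-5}\kappa^2$. We have not estimated $\epsilon_0$ or the full size of the basins, and we make no claim for $n\le4$ or for $|J_c|\ge|J_s|$.
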